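# Minimax-Optimal Learning of Robust Markov Games with Large State Space through Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In a distributionally robust Markov game (RMG), each agent maximizes its worst-case return over a set of transition kernels. For total variation uncertainty of arbitrary radius, the known generative-model guarantees that avoid the curse of multiagency need order $\varepsilon^{-4}$ samples to find an $\varepsilon$-approximate coarse correlated equilibrium (CCE). With $d$-dimensional per-agent linear features and horizon $H$, the best bound is $\widetilde O(d^3H^9/\varepsilon^4)$ per agent. We reduce it to $\widetilde O(d^2H^3R/\varepsilon^2)$ plus a lower-order term, where $R=\min\{H,1/\min_i\sigma_i\}$ and $\sigma_i$ is the radius of agent $i$. We also prove a lower bound that matches the leading term. For tabular games, the same algorithm uses $\widetilde O(S\sum_iA_iH^3R/\varepsilon^2)$ samples, under both fictitious and $(s,\mathbf a)$-rectangular uncertainty.

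## 1 Introduction

Equilibria learned in a simulator can perform badly when the dynamics change at deployment. RMGs address this by evaluating each agent against the least favorable kernel near a nominal one. A useful algorithm must then cope with a state space that may be infinite, and with a joint action space that is exponential in the number $n$ of agents.

Shi et al. (2024b) removed the exponential dependence for tabular RMGs with fictitious total variation (TV) uncertainty sets. Gai and Shi (2026) extended this to linear function approximation, and Wang (2026) treated tabular $(s,\mathbf a)$-rectangular sets. All three run about $\varepsilon^{-2}$ rounds of no-regret learning. Because the robust backup is nonlinear in the kernel, they spend about $\varepsilon^{-2}$ samples in each round. This leaves a question:

> *Can the curse of multiagency in RMGs be avoided at the optimal statistical rate?*

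We show that it can, for any fixed number of agents. Below, $S$ is the number of states and $A_i$ is the number of actions of agent $i$.

- **Upper bound.** For the model of Gai and Shi (2026, Theorem 2), we improve the dependence on each of $\varepsilon$, $H$ and $d$ (Theorem 1). We also obtain the optimal tabular rate for both kinds of TV uncertainty set.
- **Lower bound.** Every algorithm needs $\Omega(d^2H^3R/\varepsilon^2)$ samples on some robust linear game (Theorem 2).
- **Online interaction.** For fixed positive radii, the number of trajectories needed in the online protocol of Gai and Shi drops from order $\varepsilon^{-6}$ to order $\varepsilon^{-2}$ (Corollary 1).

| Model | Work | Sample complexity |
|---|---|---|
| Linear, fictitious | Gai and Shi (2026) | $d^3H^9/\varepsilon^4$ per agent |
| | **Theorem 1(a)** | $d^2H^3R/\varepsilon^2+ndH^2R^2/\varepsilon$ per agent |
| | **Theorem 2** (lower bound) | $d^2H^3R/\varepsilon^2$ |
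| Tabular, fictitious | Shi et al. (2024b) | $S\sum_iA_iH^6R/\varepsilon^4$ |
| Tabular, $(s,\mathbf a)$-rectangular | Shi et al. (2024a) | $S\prod_iA_iH^3R/\varepsilon^2$ |
| | Wang (2026) | $S\max_iA_iH^5R^4/\varepsilon^4$ |
| Tabular, either set | **Theorem 1(c)** | $S\sum_iA_iH^3R/\varepsilon^2$ |

*Table 1: Generative-model bounds for TV uncertainty, omitting logarithmic factors.*

## 2 Related work

**Distributionally robust RL.** Robust dynamic programming and its dual form go back to Iyengar (2005). Shi et al. (2023) obtained sharp single-agent TV rates, using the fact that robust values have span at most $1/\sigma$. Randomized multilevel Monte Carlo (Blanchet and Glynn, 2015) was brought to robust Q-learning by Liu et al. (2022), and Wang et al. (2024) analyzed a truncated version. Our estimator is of this truncated type. We bound its second moment by a local variance and use it as feedback for no-regret learning.

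**Multi-agent RL with function approximation.** Per-agent linear models are due to Cui et al. (2023) and Wang et al. (2023). Fan et al. (2024) studied them with a simulator and without robustness, obtaining bounds that grow at least as $H^5$. Wang et al. (2023, Appendix D) observed that linearity under *all* opponent policies severely restricts the interaction between agents. Lemma 1 is a version of their observation. We take variance-weighted design from the single-agent work of Kitamura et al. (2023), and implement it with volumetric spanners (Hazan and Karnin, 2016; Bhaskara et al., 2023).

**Optimal rates without the curse of multiagency.** Li et al. (2022) settled the tabular non-robust case for fixed $n$. Jiao and Li (2024) extended this to contamination sets, whose backup is affine in the kernel. Both use total-variance arguments in the tradition of Azar et al. (2013). We carry out such an argument for the nonlinear TV backup through a quadratic comparison function.

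## 3 Problem Formulation

### 3.1 Background: linear Markov games

The game has a measurable state space $\mathcal S$ with measurable singletons, finite action sets $\mathcal A_i$, rewards $r_{i,h}(s,\mathbf a)\in[0,1]$ and nominal kernels $P^0_h(\cdot\mid s,\mathbf a)$ for $h\in[H]$. Put $A=\max\{2,A_1,\dots,A_n\}$.

Let $\pi$ be a product policy for one step and let $x=(s,a_i)$. Write $r^\pi_{i,h}(x)$ and $P^\pi_{i,h,x}$ for the reward and kernel averaged over $\mathbf a_{-i}\sim\pi_{-i}(s)$. The game is *linear* if there are known measurable features $\phi_i(x)\in\mathbb R^d$, with $\|\phi_i(x)\|_2\le1$, such that for every $\pi$,

$$r^\pi_{i,h}(x)=\phi_i(x)^\top\theta^{\pi_{-i}}_{i,h},\qquad P^\pi_{i,h,x}=\phi_i(x)^\top\mu^{\pi_{-i}}_{i,h}.\tag{1}$$

Here $\theta$ is an unknown vector and $\mu$ is an unknown vector of signed measures. This is the assumption of Gai and Shi (2026). Our upper bound does not need their norm bounds on $\theta$ and $\mu$.

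### 3.2 Distributionally robust linear Markov games

**Uncertainty sets.** Let $F_\sigma(P,f)=\inf\{Qf:\|Q-P\|_{\rm TV}\le\sigma\}$, where $Q$ ranges over probability measures. For a radius $\sigma_i\in[0,1]$, the fictitious uncertainty set gives the backup

$$T^\pi_{i,h,x}f=F_{\sigma_i}(P^\pi_{i,h,x},f).$$

For tabular games we also consider $(s,\mathbf a)$-rectangular sets, whose backup is

$$T^\pi_{i,h,x}f=\mathbb E_{\mathbf a_{-i}\sim\pi_{-i}(s)}F_{\sigma_i}\big(P^0_h(\cdot\mid s,\mathbf a),f\big).$$

Put $R_i=\min\{H,1/\sigma_i\}$, so that $R=\max_iR_i\ge1$.

**Solution concept.** Let $\xi=\{\xi_h\}$ be distributions over product policies, with a fresh draw at each step. Starting from zero at step $H+1$, define

$$\begin{aligned}
V^\xi_{i,h}(s)&=\mathbb E_{\pi\sim\xi_h}\mathbb E_{a\sim\pi_i(s)}\big[r^\pi_{i,h}(s,a)+T^\pi_{i,h,(s,a)}V^\xi_{i,h+1}\big],\\
V^{\star,\xi}_{i,h}(s)&=\max_{a\in\mathcal A_i}\mathbb E_{\pi\sim\xi_h}\big[r^\pi_{i,h}(s,a)+T^\pi_{i,h,(s,a)}V^{\star,\xi}_{i,h+1}\big].
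\end{aligned}\tag{2}$$

We call $\xi$ an *$\varepsilon$-robust CCE* if $V^{\star,\xi}_{i,1}(s)-V^\xi_{i,1}(s)\le\varepsilon$ for all $i$ and $s$. For $(s,\mathbf a)$-rectangular sets, this is the notion used by Shi et al. (2024a) and Wang (2026).

**Remark.** Gai and Shi write the two values as $\mathbb E_{\pi\sim\xi}V_i^\pi$ and $\mathbb E_{\pi\sim\xi}V_i^{\star,\pi_{-i}}$. Their proofs evaluate them by the recursions (2) (see their Appendices C.2 and D.1), so we take (2) as the definition. The deviator does not see the current draw, and nature does not see future draws.

If the best response were literally taken after the draw, no polynomial bound could hold. With $H=S=1$, $A_i=2$ and $\varepsilon=c/n$, Markov's inequality would make a draw from $\xi$ a $10c$-Nash equilibrium with probability at least $0.9$. For small constant $c$, finding one takes exponentially many queries in $n$ (Rubinstein, 2016).

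## 4 Robust Linear MGs with a Generative Model

A query $(h,s,\mathbf a)$ returns the rewards and an independent sample from $P^0_h(\cdot\mid s,\mathbf a)$. We count queries only, and treat optimization over the known features as free. The letter $C$ denotes a sufficiently large absolute constant that may change between occurrences.

### 4.1 Algorithm Design

The algorithm moves backward in $h$. At step $h$, agent $i$ holds a function $U=U_{i,h+1}$ with

$$\inf U=0,\quad U\le b_{i,h+1},\qquad\text{where } b_{i,H+1}=0,\quad b_{i,h}=1+(1-\sigma_i)b_{i,h+1}\le R_i.$$

Dropping the indices $i,h,\pi$, define

$$q(x)=r(x)+T_xU,\qquad v(x)=R+\operatorname{Var}_{P_x}(U).$$

Appendix A.1 shows that $0\le q\le b_{i,h}$.

**Core states.** No-regret learning is needed only at finitely many states.

**Lemma 1.** *Under (1), the features determine a set $\mathcal C$ of at most $nd$ states with the following property. For $s\notin\mathcal C$ and all $i,h$, neither $r_{i,h}(s,\mathbf a)$ nor $P^0_h(\cdot\mid s,\mathbf a)$ depends on $\mathbf a_{-i}$.*

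If $\mathcal S$ is finite, one may instead take $\mathcal C=\mathcal S$.

**Variance-weighted designs.** A *design* on $\mathcal X\subseteq\mathcal S\times\mathcal A_i$ consists of at most $2d$ points $z_j\in\mathcal X$, possibly repeated, and coefficients satisfying $\phi_i(x)=\sum_jc_j(x)\phi_i(z_j)$ on $\mathcal X$. It is *$(w,\rho)$-balanced* if

$$\sum_jc_j(x)^2w(z_j)\le\rho\, w(x)\qquad\text{for all }x\in\mathcal X.$$

**Lemma 2.** *For every $w:\mathcal X\to[1,\infty)$ there is a $(w,3)$-balanced design.*

A *sweep* queries each $z_j$ once, drawing the opponents' actions afresh from $\pi_{-i}$. After $N$ sweeps, let $\widehat P_j$ be the empirical law of the next state at $z_j$, and put $\widehat P_x=\sum_jc_j(x)\widehat P_j$.

The routine $\mathsf{Design}(\mathcal X,\pi,\tau)$ starts from $w\equiv2R^2$ and repeats the following $\lceil\log_2 2R\rceil$ times. It takes a $(w,3)$-balanced design, runs $\lceil CR\tau\rceil$ sweeps, and sets

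$$\widehat v(x)=R+\widehat P_xU^2-\big(\operatorname{clip}_{[0,R]}\widehat P_xU\big)^2,\qquad w\leftarrow\max\{R,\ \widehat v+w/4\}.$$

It returns a $(w,3)$-balanced design for the final $w$.

**Multilevel estimates.** Let $(r_{jt},s'_{jt})$ be the outcome at $z_j$ in sweep $t$, and put $Y_{jt}(\alpha)=r_{jt}+\min\{U(s'_{jt}),\alpha\}$. The plug-in estimate from the first $N$ sweeps is

$$\widehat q_N(x)=\operatorname{clip}_{[0,R]}\max_{0\le\alpha\le R}\Big\{\frac1N\sum_{t\le N}\sum_jc_j(x)Y_{jt}(\alpha)-\sigma_i\alpha\Big\}.$$

Let $K=2^L$. Draw a level $J$ with $\Pr(J=l)=2^{-l}$ for $l\in[L]$ and $\Pr(J=0)=2^{-L}$. Run $2^J$ sweeps and set

$$G=\widehat q_1+\mathbf 1\{J\ge1\}\,2^J\big(\widehat q_{2^J}-\widehat q_{2^{J-1}}\big),\qquad g=\operatorname{clip}_{[-1/(2\eta),\,1/(2\eta)]}G,\tag{3}$$

where $\eta$ is the learning rate. The expected number of sweeps is at most $L+1$, yet $G$ has the same mean as $\widehat q_K$.

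**Parameters.** Set

$$\beta=\frac{\varepsilon}{16HR},\qquad \Gamma=CL\log(2dK),\qquad\eta=\frac{\beta}{14\Gamma},\qquad\delta'=\frac{\delta}{4nHK},$$

$$\ell=\log\frac{dH}{\delta'},\qquad\iota=\ell+\log\big(A(|\mathcal C|+1)\big),\qquad N_0=\Big\lceil\frac{Cd\ell}{\beta^2R}\Big\rceil.$$

Take $K\ge2$ to be the smallest power of two with $K\ge140\,\Gamma\iota/(\beta^2R)$.

> **Algorithm 1: Multilevel-Robust-Q-FTRL**
>
> Set $U_{i,H+1}=0$. For $h=H,\dots,1$, every agent $i$ does the following, skipping operations on empty sets.
>
> 1. **Outside the core.** With arbitrary opponent policies, call $\mathsf{Design}$ on $(\mathcal S\setminus\mathcal C)\times\mathcal A_i$ with $\tau=d\ell$. Run $N_0$ sweeps and set $\widehat Q_{i,h}=\widehat q_{N_0}$ there. At these states, let every $\pi^k_{i,h}$ be greedy for $\widehat Q_{i,h}$.
> 2. **On the core.** Let $\pi^1_{i,h}$ be uniform. For $k=1,\dots,K$:
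>    - Call $\mathsf{Design}(\mathcal C\times\mathcal A_i,\pi_h^k,\iota)$ if $k=1$ or if $4n\eta R\sum_{t=k_0}^{k-1}2^{J_t}>1$, where $k_0$ is the round of the last call.
>    - Draw a fresh level $J_k$, common to all agents. Compute $g^k$ by (3) under $\pi_h^k$.
>    - Update $\pi^{k+1}_{i,h}(a\mid s)\propto\pi^k_{i,h}(a\mid s)\exp(\eta g^k(s,a))$ for $s\in\mathcal C$.
> 3. **Values.** Set $\widehat Q_{i,h}=\frac1K\sum_kg^k$ on the core. Put $W_{i,h}(s)=\operatorname{clip}_{[0,b_{i,h}]}\max_a\widehat Q_{i,h}(s,a)$ and $U_{i,h}=W_{i,h}-\inf W_{i,h}$.
>
> Output $\xi_h=\mathrm{Unif}\{\pi^1_h,\dots,\pi^K_h\}$ for each $h$.

In the tabular case, take $\mathcal C=\mathcal S$ and $d=SA$. The design consists of all $SA_i$ pairs, with $c_j(x)=\mathbf 1\{x=z_j\}$. It is $(v,1)$-balanced for every $v$, so $\mathsf{Design}$ is never called. For $(s,\mathbf a)$-rectangular sets, draw $\mathbf a_{-i}$ once per pair and round, and keep it for all sweeps of that round.

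### 4.2 Theoretical Guarantees

The notation $\widetilde O$ hides powers of logarithms of $n,d,H,1/\varepsilon,1/\delta$ and $\iota$. Thus powers of $\log A$ are displayed in parts (a) and (b).

**Theorem 1.** *Let $\varepsilon\in(0,H]$, $\delta\in(0,1)$ and $\bar n=\min\{n,H/\varepsilon\}$. With probability at least $1-\delta$, Algorithm 1 outputs an $\varepsilon$-robust CCE, and its number of queries is bounded as follows.*

*(a) In any robust linear game with fictitious TV sets, each agent makes at most*

$$N_{\rm lin}=\widetilde O\left(\frac{d(d+\log A)H^3R}{\varepsilon^2}+\frac{\bar n\,dH^2R^2\log^2A}{\varepsilon}\right)\ \text{queries}.$$

*(b) If $\mathcal S$ is finite and $\mathcal C=\mathcal S$, both $d+\log A$ and $\log A$ may be replaced by $\log(SA)$. In this case (1) is needed only for the policies that the algorithm can play.*

*(c) In any tabular game with fictitious or $(s,\mathbf a)$-rectangular TV sets, the total number of queries is $\widetilde O(S\sum_iA_iH^3R/\varepsilon^2)$.*

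**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds. Let $n\ge1$, $d\ge3$, $H\ge2$, $\sigma_1=\dots=\sigma_n\in[0,1/2]$ and $0<\varepsilon\le cH$. Suppose an algorithm makes at most $cd^2H^3R/\varepsilon^2$ queries. Then, on some robust linear game with two states and $A=2^{d-2}$, it fails to output an $\varepsilon$-robust CCE with probability at least $1/4$.*

**Optimality and comparison to prior work.** The first term of $N_{\rm lin}$ dominates when $\varepsilon\le H/(nR\log A)$. For fixed $n$, small $\varepsilon$ and a common radius at most $1/2$, the two theorems therefore determine the minimax rate over games with $\log A=O(d)$, up to logarithmic factors.

If powers of $\log A$ are suppressed, as in earlier work, the first term dominates whenever $\varepsilon\le d/n$ or $d\ge R$. Under the same convention, $N_{\rm lin}=\widetilde O(d(d+R)H^3R/\varepsilon^2)$ for every $n$. This improves on $d^3H^9/\varepsilon^4$ over the whole range of $\varepsilon$.

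For fixed $n$, part (c) matches the tabular lower bound of order $S\max_iA_iH^3R/\varepsilon^2$ of Shi et al. (2024a), in the range where that bound applies. Up to logarithms, it improves on Wang (2026) unless $\sum_iA_i/\max_iA_i$ exceeds $H^2R^3/\varepsilon^2$.

**Technical insights.** The $\varepsilon^{-2}$ rate is possible because exponential weights tolerates noisy feedback whose bias is small. The balanced design makes the noise at $x$ proportional to $v(x)$, even though the samples are taken at other points. Adding or subtracting $2\beta U^2$ from the value estimate then absorbs these variances in the Bellman recursion, at a cost of $O(\beta R)$ per step. No bonus terms are needed.

## 5 Robust Linear MGs with an Online Adversarial Environment

In the online protocol of Gai and Shi (2026, Definition 1 and Hybrid-Sampling), trajectories start at a fixed state $s_1$. Agent $i$ supplies a joint policy and arbitrary functions $V_h:\mathcal S\to[0,H]$. The transition into step $h$ minimizes the mean of $V_h$ over the agent's TV ball, and the last transition may be taken from the nominal kernel.

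Their Theorem 3 uses about $T=H^4d^2A^2/\varepsilon^2$ rounds, with about $HT^2$ trajectories per agent in each round. The total is of order $\varepsilon^{-6}$.

**Corollary 1.** *Suppose every $\sigma_i>0$. With probability at least $1-2\delta$, an $\varepsilon$-robust CCE at $s_1$ can be learned in this protocol with $\widetilde O(N_{\rm lin}/\sigma_i)$ trajectories for agent $i$.*

*Proof.* To simulate a query $(h,s,\mathbf a)$ with $h\ge2$, take $V_h=1-\mathbf 1_{\{s\}}$. Every minimizing kernel gives $s$ mass at least $\sigma_i$. Play $\mathbf a$ at step $h$, take the nominal transition, and repeat the trajectory until $s_h=s$.

At step 1, run Algorithm 1 on the single core state $s_1$. The proof of Theorem 1 bounds the gap at $s_1$ without using any other state at step 1. A Chernoff bound controls the total number of attempts. ∎

Unlike their bound, this one deteriorates as $\sigma_i\to0$. It concerns only the final policy, not regret.

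## 6 Conclusion

For a fixed number of agents, robust linear Markov games with TV uncertainty can be learned at the minimax rate, by an algorithm whose sample complexity is polynomial in $n$. Our results do not determine whether the lower-order term is necessary, or whether the factor $d^2$ can be reduced when the action sets are small and the state space is infinite.

## A Proof of Theorem 1

### A.1 Preliminaries

**Robust backups.** Each backup $T_x$ is an infimum of expectations, or an average of such infima. Hence it is monotone, commutes with adding constants, and satisfies

$$T_x(f+\lambda f')\ge T_xf+\lambda T_xf'\quad(\lambda\ge0),\qquad P_xf-\sigma_ib\le T_xf\le P_xf\quad(0\le f\le b).\tag{4}$$

If $\inf f=0$ and $f\le R$, then

$$F_\sigma(P,f)=\int_0^R\big(P(f>t)-\sigma\big)_+dt=\max_{0\le\alpha\le R}\big\{P\min(f,\alpha)-\sigma\alpha\big\}.\tag{5}$$

Indeed, every $Q$ in the ball has $Q(f>t)\ge(P(f>t)-\sigma)_+$. The resulting bound is approached by moving the top $\sigma$ of the mass to a state where $f$ is nearly zero. The second equality holds because $P(f>t)$ is nonincreasing in $t$.

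By (5), $0\le T_xU\le(1-\sigma_i)b_{i,h+1}$, so $0\le q\le b_{i,h}$. For fictitious sets, (1) and (5) also give

$$|\widehat q_N(x)-q(x)|\le\sup_{0\le\alpha\le R}\Big|\sum_jc_j(x)E_j(\alpha)\Big|,\qquad E_j(\alpha)=\frac1N\sum_{t\le N}\big(Y_{jt}(\alpha)-\mathbb EY_{jt}(\alpha)\big).\tag{6}$$

**A martingale inequality.** Let $|X_k|\le1$ be adapted, and let $\mathbb E_k$ condition on the past. With probability at least $1-p$,

$$\sum_kX_k\le\sum_k\mathbb E_k[X_k+X_k^2]+\log(1/p).\tag{7}$$

To see this, use $e^y\le1+y+y^2$ for $y\le1$, and apply Markov's inequality to the resulting exponential supermartingale.

**Estimation lemmas.** In the next three lemmas, proved in Section A.3, $U$ and $\pi$ are fixed and the samples are fresh. We apply them conditionally on the past. Note that $\eta R\le\beta R\le1/16$.

**Lemma 3.** *Each call to $\mathsf{Design}$ in Algorithm 1 returns a $(v,9)$-balanced design with probability at least $1-\delta'$.*

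**Lemma 4.** *Given a $(v,9)$-balanced design on $\mathcal X$, with probability at least $1-\delta'$ we have $|\widehat q_{N_0}-q|\le\beta v$ everywhere on $\mathcal X$.*

**Lemma 5.** *Given a $(v,70)$-balanced design, the estimate (3) satisfies, at each $x$,*

$$|g|\le2R\,2^J,\qquad|g-q|\le\frac1\eta,\qquad\mathbb E(g-q)^2\le\Gamma v,\qquad|\mathbb Eg-q|\le2\eta\Gamma v+\frac1{\eta K}.$$

*The first two bounds hold for any design. All four also hold for the tabular $(s,\mathbf a)$-rectangular variant.*

### A.2 Proof pipeline

Fix an agent and drop its index. A superscript $k$ refers to the policy $\pi^k_h$. For fixed $h$ and $s$, write

$$\bar f(s,a)=\frac1K\sum_kf^k(s,a),\qquad\mathsf E_sf=\frac1K\sum_k\sum_a\pi^k_{i,h}(a\mid s)f^k(s,a),\qquad\mathsf{Var}_sq=\mathsf E_s(q-\mathsf E_sq)^2.$$

**Step 1: the designs stay balanced.** Let $k_0\le k$ be the round of the latest call to $\mathsf{Design}$. By the first bound of Lemma 5, each log-probability of each agent changes by at most

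$$4\eta R\sum_{t=k_0}^{k-1}2^{J_t}\le\frac1n$$

between rounds $k_0$ and $k$. Hence $e^{-1}P_x^{k_0}\le P_x^k\le eP_x^{k_0}$ as measures. Since $\operatorname{Var}_P(U)=\min_cP(U-c)^2$, the same comparison holds between $v^{k_0}$ and $v^k$.

Because $9e^2<70$, a $(v^{k_0},9)$-balanced design is $(v^k,70)$-balanced. Let $I_k$ indicate that the design in round $k$ is $(v^k,70)$-balanced. It is determined before $J_k$ is drawn. If all calls to $\mathsf{Design}$ succeed, then every $I_k$ equals 1.

**Step 2: one-step inequalities.** We show that, with high probability, for all $s$ and $a$,

$$\bar q(s,a)\le W_h(s)+\beta\,\bar v(s,a),\tag{8}$$

$$W_h(s)\le\mathsf E_sq+\beta\big(\mathsf E_sv+\mathsf{Var}_sq\big).\tag{9}$$

Since $0\le q^k\le b_{i,h}$, clipping preserves both inequalities. It therefore suffices to prove them with $\max_a\widehat Q_h(s,a)$ in place of $W_h(s)$.

For $s\notin\mathcal C$, Lemma 1 shows that $q^k$ and $v^k$ do not depend on the opponents' policies. The agent is greedy there, so Lemma 4 gives both inequalities.

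Now let $s\in\mathcal C$ and put $\zeta^k=g^k-q^k$. Apply (7) with $p=e^{-\iota}$ to each of the sequences

$$-\eta I_k\zeta^k(s,a),\qquad\eta I_k\big\langle\pi^k_{i,h}(s),\zeta^k(s,\cdot)\big\rangle,\qquad\eta^2I_k\big\langle\pi^k_{i,h}(s),\zeta^k(s,\cdot)^2\big\rangle.$$

The union bound over core states and actions costs at most $3\delta'$. When all $I_k=1$, Lemma 5 and Jensen's inequality give

$$-\bar\zeta(s,a)\le3\eta\Gamma\,\bar v(s,a)+\frac{2\iota}{\eta K},\qquad
\mathsf E_s\zeta\le3\eta\Gamma\,\mathsf E_sv+\frac{2\iota}{\eta K},\qquad
\eta\,\mathsf E_s\zeta^2\le2\eta\Gamma\,\mathsf E_sv+\frac{\iota}{\eta K}.\tag{10}$$

Our parameters satisfy $7\eta\Gamma=\beta/2$ and $5\iota/(\eta K)\le\beta R/2$. Since $v^k\ge R$, the first inequality in (10) implies (8).

For (9), let $b=\mathsf E_sq\in[0,R]$, so that $\eta(g^k-b)\le1$. Telescoping the normalizing constants of exponential weights gives, on every sample path,

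$$\eta K\big(\max_a\bar g(s,a)-b\big)-\log A\le\sum_k\log\big\langle\pi^k_{i,h}(s),e^{\eta(g^k(s,\cdot)-b)}\big\rangle\le\eta K\,\mathsf E_s(g-b)+\eta^2K\,\mathsf E_s(g-b)^2.$$

Use $(g-b)^2\le2\zeta^2+2(q-b)^2$ and (10) to obtain

$$\max_a\bar g(s,a)\le\mathsf E_sq+2\eta\,\mathsf{Var}_sq+7\eta\Gamma\,\mathsf E_sv+\frac{5\iota}{\eta K}.$$

This implies (9).

**Step 3: a quadratic inequality.** Write $U=U_{h+1}$. Since $U\le R_i$ and $\sigma_iR_i^2\le R$, (4) gives

$$T_x^k(U^2)\ge P_x^kU^2-R=v^k(x)+(P_x^kU)^2-2R.$$

Moreover, $q^k(x)\le1+P_x^kU$, and both $q^k(x)$ and $P_x^kU$ lie in $[0,R]$. Thus $q^k(x)^2-(P_x^kU)^2\le2R$, and

$$T_x^k(U^2)\ge v^k(x)+q^k(x)^2-4R.$$

Define $f_\pm(y)=y\pm2\beta y^2$. Both functions are increasing and 2-Lipschitz on $[0,R]$. Apply the first inequality of (4) to $U+2\beta U^2$, and then to $f_-(U)+2\beta U^2=U$. This yields

$$r^k(x)+T_x^kf_+(U)\ge f_+(q^k(x))+2\beta v^k(x)-8\beta R,\tag{11}$$

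$$r^k(x)+T_x^kf_-(U)\le f_-(q^k(x))-2\beta v^k(x)+8\beta R.\tag{12}$$

**Step 4: backward induction.** Let $M_h=\sum_{t=h}^H\inf W_t$ and $\omega_h=8\beta R(H+1-h)$. We claim that

$$V^\xi_h\ge M_h+f_+(U_h)-\omega_h,\qquad V^{\star,\xi}_h\le M_h+f_-(U_h)+\omega_h.\tag{13}$$

All terms vanish at step $H+1$. Assume (13) at step $h+1$. By (2), monotonicity and (11),

$$\begin{aligned}
V^\xi_h(s)&\ge M_{h+1}-\omega_h+\mathsf E_sf_+(q)+2\beta\,\mathsf E_sv\\
&=M_{h+1}-\omega_h+f_+(\mathsf E_sq)+2\beta\big(\mathsf{Var}_sq+\mathsf E_sv\big)\\
&\ge M_{h+1}-\omega_h+f_+(W_h(s)),
\end{aligned}$$

where the last line uses (9). Similarly, (12), the concavity of $f_-$ and (8) give

$$V^{\star,\xi}_h(s)\le M_{h+1}+\omega_h+\max_a\big\{f_-(\bar q(s,a))-2\beta\bar v(s,a)\big\}\le M_{h+1}+\omega_h+f_-(W_h(s)).$$

Finally, $M_{h+1}+W_h=M_h+U_h$ and $W_h^2\ge U_h^2$. This proves (13). At $h=1$ we conclude that

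$$V_1^{\star,\xi}-V_1^\xi\le2\omega_1=16\beta RH=\varepsilon.$$

**Step 5: counting samples.** Fix an agent and a step, and let $B=\sum_k2^{J_k}$. Applying (7) to $2^{J_k}/K$ gives $B\le K(2L+2+\ell)$ with probability at least $1-\delta'$. Also, $K=\widetilde O(\iota H^2R/\varepsilon^2)$ and $K\ge R\iota$.

The number of calls to $\mathsf{Design}$ on the core is at most

$$\min\{K,\,1+4n\eta RB\}\le1+\widetilde O(K\bar n\varepsilon/H),$$

and each call uses $\widetilde O(R\iota)$ sweeps. The work outside the core uses $\widetilde O(dH^2R/\varepsilon^2)$ sweeps. A sweep costs at most $2d$ queries. Summing over $h$, each agent makes

$$\widetilde O\left(\frac{d\,\big(\iota+d\,\mathbf 1\{\mathcal C\ne\mathcal S\}\big)H^3R}{\varepsilon^2}+\frac{\bar n\,d\,\iota^2H^2R^2}{\varepsilon}\right)$$

queries. In (a), $\iota=\widetilde O(\log A)$ by Lemma 1. In (b), $\iota=\widetilde O(\log (SA))$, and Lemma 1 is not used. In (c), agent $i$ makes only $SA_iB$ queries at each step.

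For each pair $(i,h)$, the failure events come from at most $K+1$ design calls, Lemma 4, the three families in (10), and the bound on $B$. Their total probability is at most $nH(K+6)\delta'\le\delta$. ∎

### A.3 Proof of auxiliary results

**Proof of Lemma 1.** Let $\mathcal F_i=\{\phi_i^\top\theta:\theta\in\mathbb R^d\}$. Let $\mathcal C_i$ be the set of states $s$ for which $\mathcal F_i$ contains a nonzero function supported on $\{s\}\times\mathcal A_i$. Nonzero functions with disjoint supports are linearly independent, so $|\mathcal C_i|\le d$.

Take two deterministic opponent policies that agree except at $s$. By (1), the difference of their averaged rewards lies in $\mathcal F_i$, and it is supported on $\{s\}\times\mathcal A_i$. It therefore vanishes if $s\notin\mathcal C_i$. The same argument applies to the probability of any measurable set of next states. Take $\mathcal C=\bigcup_i\mathcal C_i$. ∎

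**Proof of Lemma 2.** We use the determinant exchange argument for volumetric spanners (Bhaskara et al., 2023). Put $\psi=\phi_i/\sqrt w$ and work in the span of $\psi(\mathcal X)$. Choose $z_1,\dots,z_{2d}$ so that $\Lambda=\sum_j\psi(z_j)\psi(z_j)^\top$ has determinant at least half the supremum over all such choices. This supremum is finite and positive.

The numbers $\|\psi(z_j)\|_{\Lambda^{-1}}^2$ sum to at most $d$, so one of them is at most $1/2$. Deleting that point leaves a matrix $\Lambda_-\preceq\Lambda$ with $\det\Lambda_-\ge\frac12\det\Lambda$. For every $x$,

$$2\det\Lambda\ge\det\big(\Lambda_-+\psi(x)\psi(x)^\top\big)\ge\tfrac12\det\Lambda\,\big(1+\|\psi(x)\|^2_{\Lambda^{-1}}\big).$$

Hence $\|\psi(x)\|^2_{\Lambda^{-1}}\le3$. The coefficients $c_j(x)=\phi_i(x)^\top\Lambda^{-1}\phi_i(z_j)/w(z_j)$ reproduce $\phi_i(x)$, and

$$\sum_jc_j(x)^2w(z_j)=w(x)\|\psi(x)\|_{\Lambda^{-1}}^2\le3w(x).\qquad∎$$

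**Proof of Lemma 3.** Initially $w\ge v$. Consider an iteration that starts with $w\ge v$ and runs $N=\lceil CR\tau\rceil$ sweeps. Let $f\in\{U,U^2/R\}$. Then $0\le f\le R$, and $f$ is a 2-Lipschitz function of $U$, so $\operatorname{Var}_{P_z}f\le4w(z)$.

We claim that, except with probability $\delta'/\lceil\log_22R\rceil$, both choices of $f$ satisfy

$$|(\widehat P_x-P_x)f|\le C'\sqrt{w(x)\tau/N}\qquad\text{for all }x\in\mathcal X,\tag{14}$$

where $C'$ is an absolute constant.

- *On the core,* $\tau=\iota$. By (1), the error is a sum of independent centered terms. Their total variance is at most $12w(x)/N$. Each is bounded by $|c_j(x)|R/N\le\sqrt{3Rw(x)}/N$, because $w(z_j)\ge R$. Bernstein's inequality, the bound $N\ge R\iota$, and a union bound over $\mathcal X$ give (14).
- *Outside the core,* $\tau=d\ell$. Bernstein's inequality at each design point gives $|(\widehat P_j-P_{z_j})f|=O(\sqrt{w(z_j)\ell/N})$. By Cauchy–Schwarz, $\sum_j|c_j(x)|\sqrt{w(z_j)}\le\sqrt{6dw(x)}$. This gives (14) for all $x$ at once.

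For $C$ large enough, (14) implies

$$|\widehat v-v|\le3RC'\sqrt{w\tau/N}\le\sqrt{Rw}/4\le w/4.$$

The updated weight $w'$ thus satisfies $v\le w'\le v+w/2$. After $\lceil\log_22R\rceil$ iterations, $v\le w\le2v+R\le3v$. A $(w,3)$-balanced design is then $(v,9)$-balanced. ∎

**Proof of Lemma 4.** We have $0\le Y_{jt}(\alpha)\le2R$ and $\operatorname{Var}Y_{jt}(\alpha)\le2v(z_j)$. Each $E_j$ is 1-Lipschitz in $\alpha$. Apply Bernstein's inequality at each $z_j$ on a grid of $[0,R]$ with spacing $N_0^{-1/2}$. The logarithm of the grid size is $O(\ell)$, and $N_0\ge R\ell$. So with probability at least $1-\delta'$,

$$\sup_\alpha|E_j(\alpha)|=O\big(\sqrt{v(z_j)\ell/N_0}\big)\qquad\text{for all }j.$$

By (6) and Cauchy–Schwarz, $|\widehat q_{N_0}(x)-q(x)|=O(\sqrt{d\ell v(x)/N_0})$ for every $x$. By the choice of $N_0$, this is at most $\beta\sqrt{Rv(x)}\le\beta v(x)$. ∎

**Proof of Lemma 5.** *Plug-in error.* We first show that, for $N\le K$,

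$$\mathbb E(\widehat q_N(x)-q(x))^2\le\kappa v(x)/N,\qquad\kappa=C\log(2dK).\tag{15}$$

Symmetrize (6) with independent copies $\widetilde Y_{jt}$ and Rademacher signs $\epsilon_{jt}$. The left side of (15) is at most

$$\mathbb E\sup_\alpha\Big|\frac1N\sum_{j,t}\epsilon_{jt}c_j(x)\big(Y_{jt}(\alpha)-\widetilde Y_{jt}(\alpha)\big)\Big|^2.$$

Condition on the two samples. The sum is piecewise linear in $\alpha$, with at most $4dN$ breakpoints that do not depend on the signs. The supremum is therefore a maximum over at most $4dN+2$ Rademacher sums. Each is sub-Gaussian with variance proxy at most

$$\nu=\frac1{N^2}\sum_{j,t}c_j(x)^2\big(1+|U(s'_{jt})-U(\tilde s'_{jt})|\big)^2.$$

The conditional expectation of the squared maximum is thus $O(\nu\log(2dK))$. Moreover,

$$\mathbb E\nu\le\frac4N\sum_jc_j(x)^2v(z_j)\le\frac{280\,v(x)}N.$$

This proves (15).

*Multilevel error.* Telescoping gives $\mathbb EG=\mathbb E\widehat q_K$, so $|\mathbb EG-q|\le\sqrt{\kappa v/K}$. By (15), $\mathbb E(\widehat q_{2^l}-\widehat q_{2^{l-1}})^2\le6\kappa v2^{-l}$. Therefore

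$$\mathbb E(G-q)^2\le2\kappa v+2\sum_{l=1}^L2^l\cdot6\kappa v2^{-l}\le14L\kappa v.$$

*The rectangular variant.* Conditionally on the drawn joint action $\mathbf a$, these two bounds hold with $q_{\mathbf a}$ and $v_{\mathbf a}$, the quantities computed from the reward at $\mathbf a$ and the kernel $P_{\mathbf a}=P^0_h(\cdot\mid s,\mathbf a)$. We have $\mathbb Eq_{\mathbf a}=q$, and $\mathbb Ev_{\mathbf a}\le v$ by the law of total variance.

By (4) and $\sigma_iR_i\le1$, we also have $|q_{\mathbf a}-P_{\mathbf a}U|\le1$. Hence $\operatorname{Var}(q_{\mathbf a})\le2+2\operatorname{Var}(P_{\mathbf a}U)\le2v$. Averaging over $\mathbf a$ preserves the bias bound and gives $\mathbb E(G-q)^2\le28L\kappa v+4v$.

In both models, choosing $\Gamma\ge32L\kappa$ therefore gives

$$|\mathbb EG-q|\le\sqrt{\Gamma v/K},\qquad\mathbb E(G-q)^2\le\Gamma v.$$

*Clipping.* Since $0\le q\le R\le1/(4\eta)$, we have $|g-q|\le\min\{|G-q|,1/\eta\}$ and

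$$|g-G|\le\big(|G-q|-1/(4\eta)\big)_+\le\eta(G-q)^2.$$

It follows that $\mathbb E(g-q)^2\le\Gamma v$ and

$$|\mathbb Eg-q|\le\sqrt{\Gamma v/K}+\eta\Gamma v\le2\eta\Gamma v+\frac1{\eta K}.$$

Finally, every $\widehat q_N$ lies in $[0,R]$, so $|g|\le R(1+2^J)\le2R\,2^J$. ∎

## B Proof of Theorem 2

We combine hypercube actions, as in Zhou et al. (2021), with a two-state robust chain of the kind used by Shi et al. (2023).

**Step 1: construction.** Let $\sigma$ be the common radius, and note that $R\ge2$. Put $D=d-2$ and $\Delta=2^{17}\varepsilon/(RH)$. For small $c$ we have $\Delta\le1/(4R)$.

The states are $0$ and $1$. Agent 1 has actions $a\in\{\pm1\}^D$ and receives reward $s$ in state $s$. Every other agent has one action and zero reward. State 1 is absorbing under the nominal kernel. For an unknown $\vartheta\in\{\pm1\}^{H\times D}$, the nominal probability of moving from 0 to 1 is

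$$p_h(a)=\frac3{2R}+\frac\Delta D\langle a,\vartheta_h\rangle\in\Big[\frac5{4R},\frac7{4R}\Big]\subseteq\Big[\sigma,\frac78\Big].$$

Take $\phi_1(0,a)=(1/\sqrt2,\ a/\sqrt{2D},\ 0)$ and $\phi_1(1,a)=(0,\mathbf 0,1)$. Then (1) holds with $\theta=(0,\mathbf 0,1)$ and

$$\mu_h(1)=\Big(\tfrac{3}{\sqrt2R},\ \sqrt{\tfrac2D}\Delta\vartheta_h,\ 1\Big),\qquad\mu_h(0)=\Big(\sqrt2-\tfrac3{\sqrt2R},\ -\sqrt{\tfrac2D}\Delta\vartheta_h,\ 0\Big).$$

The other agents use state indicators as features. All parameter vectors have norm at most $\sqrt3\le\sqrt d$, so the normalization of Gai and Shi also holds.

**Step 2: the equilibrium gap.** Given $\xi$, let $\bar a_h\in[-1,1]^D$ be the mean action of agent 1 in state 0. When the continuation value is at least as large at state 1 as at state 0, the worst case moves mass $\sigma$ from 1 to 0. By induction this is always so, since $\gamma_h=V^\xi_{1,h}(1)-V^\xi_{1,h}(0)$ satisfies

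$$\gamma_h=1+(1-p_h(\bar a_h))\gamma_{h+1}\ge0.$$

The same reasoning applies to the best response. Thus the values in (2) are those of an ordinary MDP that moves from 0 to 1 with probability $p_h(a)-\sigma$, and from 1 to 0 with probability $\sigma$.

The action $\vartheta_h$ is optimal in this MDP. Let $\gamma_h^\star$ be the difference of its optimal values at the two states. Let $u_h$ be the probability of state 0 at step $h$ under $\xi$, starting from 0. The performance difference identity gives

$$V^{\star,\xi}_{1,1}(0)-V^\xi_{1,1}(0)=\sum_hu_h\gamma^\star_{h+1}\frac\Delta D\sum_j(1-\bar a_{hj}\vartheta_{hj}).$$

Since $R\ge2$, we have $(1-\frac7{4R})^R\ge\frac1{64}$. Put $m=\lfloor H/2\rfloor$.

- For $h\le m$, $\gamma^\star_{h+1}\ge\sum_{t<H-h}(1-\frac7{4R})^t\ge R/128$.
- We have $u_1=1$ and $u_{h+1}=(1-p_h(\bar a_h))u_h+\sigma$. If $R=H$, this gives $u_h\ge1/64$. If $R=1/\sigma$, induction gives $u_h\ge4/7$.

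Define

$$Z=\frac1{2mD}\sum_{h\le m}\sum_{j\le D}(1-\bar a_{hj}\vartheta_{hj})\in[0,1].$$

The gap is then at least $2^{-14}RH\Delta Z=8\varepsilon Z$.

**Step 3: information bound.** Suppose the algorithm makes at most $N$ queries, of which $N_h$ are at step $h$. Flipping $\vartheta_{hj}$ changes only $p_h$, and changes it by $2\Delta/D$. For Bernoulli laws, $\mathrm{KL}(p\|p')\le(p-p')^2/(p'(1-p'))$. By the chain rule, the KL divergence between the two laws of the transcript is at most $26R\Delta^2\,\mathbb E_\vartheta N_h/D^2$.

Average over uniform $\vartheta$, $h\le m$ and $j\le D$. The average divergence is at most $26R\Delta^2N/(mD^2)$. This is at most $1/8$ when $N\le cd^2H^3R/\varepsilon^2$ and $c$ is small. By the inequalities of Pinsker and Jensen, the average TV distance is at most $1/4$.

Pair each $\vartheta$ with its flip in coordinate $(h,j)$. The two expectations of $(1-\bar a_{hj}\vartheta_{hj})/2$ sum to at least one minus the TV distance between the two laws. Hence $\mathbb EZ\ge3/8$, and so $\Pr(Z>1/8)\ge1/4$. For some $\vartheta$, the gap therefore exceeds $\varepsilon$ with probability at least $1/4$. ∎
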